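# Rank screening bends linear components: a dimension limit for two-step estimation of partially linear additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazemi, Shahsavani and Arashi (2017) reduce $p$ covariates to $n/\log n$ by nonparametric correlation rank screening, and then separate zero, linear and nonlinear components by a doubly penalized fit to the same data. We find the dimension at which this method breaks down, up to a factor $\log\log n$ in $\log p$, and its exact limit beyond that point. We take independent uniform covariates, a fixed spline model, errors with a bounded positive density and four moments, and $p\ge n^{1+c}$ with $\log p=O(\sqrt n)$. All penalties are tuned by their extended BIC. The inactive covariates that survive screening are shown to act as one hidden regressor, the sum of the standardized response and its standardized rank. Under a mild condition on the model, the method is consistent if $\log p=o\{(\log n)^2/\log\log n\}$. If $\log p/(\log n)^2\to\infty$, it converges to an explicit wrong function, although screening loses no active covariate. In a linear model with unimodal errors, every active component is then declared nonlinear. Sufficiently small slopes also get the wrong sign whenever the Wilcoxon test is more efficient than the $t$-test for the error law.

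## 1. Introduction

In the additive model
$$Y=\mu+\sum_{j=1}^p f_j(X_j)+\varepsilon, \tag{1}$$
one wants to know which components vanish, which are linear and which are nonlinear. The answer turns (1) into a partially linear additive model. Zhang et al. (2011) used two penalties to make both decisions at once, and Lian et al. (2015) developed such a method for diverging $p$.

When $p$ is far larger than $n$, penalization is usually preceded by marginal screening. Fan and Lv (2008) introduced this idea for linear models, Fan et al. (2011) extended it to additive models, and Zhang et al. (2017) replaced the response by its distribution function. Kazemi et al. (2017) combined the last two approaches into nonparametric correlation rank screening (NCRS) and followed it with the estimator of Lian et al. They state a sure screening bound that, for signals of fixed strength, allows $\log p=o(\sqrt{n/\log\log n})$. For the two steps together, their evidence is numerical.

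It has long been known that screening and fitting on the same data is risky. Freedman (1983) showed that it makes pure noise look significant. Fan et al. (2012) bounded the spurious multiple correlation of $d$ selected variables by $O_P(\sqrt{d\log p/n})$ and studied the resulting underestimation of the error variance. Chen et al. (2018) treated that problem in additive models, and Fan et al. (2018) approximated the distribution of the maximal spurious correlation. Lewis and Battey (2023) observed that the survivors of marginal screening tend to span a space of low dimension. These are the closest results we know. They do not identify the limit of the fitted *active* components.

In this paper we compute that limit, and use it to show how far sure screening extends to a guarantee for the two-step method. Under conditions C1 and C2 below, with eBIC tuning, it cannot extend past $\log p$ of order $(\log n)^2$. Under one further condition, this order is sharp up to a factor $\log\log n$. The form of the failure comes from the use of ranks. The survivors reproduce a nonlinear function of the response, and this creates the curvature that the second step is meant to detect.

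Section 2 describes the screened design. Section 3 gives the dimension limit for the penalized estimator, and Section 4 works out the consequences for linear components. Proofs are in the Appendix.

## 2. Screening Procedure

Let $\mathcal S$ be a space of cubic splines on $[0,1]$ with fixed knots and dimension $K\ge4$. Put $k=K-1$, and let $\phi=(\phi_1,\dots,\phi_k)^T$ be an $L_2[0,1]$-orthonormal basis of its mean-zero elements. We observe $n$ independent copies of $(X,Y)$. Write $G$ and $\hat G_n$ for the distribution function of $Y$ and its empirical version.

Let $\hat m_j\in\mathcal S$ be the least squares fit of the centered response on $X_j$. NCRS keeps the set $\hat{\mathcal A}$ of the $d$ covariates with the largest values of
$$\hat r_j=\Big\{\frac1n\sum_{i=1}^n\hat m_j(X_{ij})\hat G_n(Y_i)\Big\}^2,$$
with ties broken at random. We work under the following conditions.

**C1.** The covariates are independent and uniform on $[0,1]$. The active set is $\mathcal A=\{1,\dots,s\}$, where $s\ge1$ and the nonzero mean-zero functions $f_1,\dots,f_s\in\mathcal S$ are fixed. The error is independent of $X$ and has a fixed, bounded, everywhere positive density $p_\varepsilon$, with mean zero, variance $\sigma^2$ and finite fourth moment.

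**C2.** $d\to\infty$, $d=O(n/\log n)$, $p\ge n^{1+c}$ for some $c>0$, and $\log p=O(\sqrt n)$.

This setting is favorable to screening: there is no collinearity, no approximation error and no decay of the signal.

Let $\mathcal V$ be the span of the constants and the splines in $X_1,\dots,X_s$. Let $\|\cdot\|$ be the $L_2(P)$ norm, $\Pi$ the projection onto $\mathcal V$, and $f^0=E(Y|X)$. Put $\mathcal N=\hat{\mathcal A}\setminus\mathcal A$ and $L=\log(p/d)$. Every additive spline fit on the screened covariates has the form
$$f+\sum_{j\in\mathcal N}b_j^T\phi(X_j),\qquad f\in\mathcal V,\quad b=(b_j)_{j\in\mathcal N}.$$
Denote its mean squared residual by $\mathrm{RSS}(f,b)$. With $\sigma_Y^2=\mathrm{Var}\,Y$ and $\rho=\mathrm{Corr}\{Y,G(Y)\}$, define the unit-variance variable
$$H=\frac1{\sqrt{2+2\rho}}\Big[\frac{Y-EY}{\sigma_Y}+\sqrt{12}\,\Big\{G(Y)-\frac12\Big\}\Big].$$

**Theorem 1.** *Under C1 and C2, $P(\mathcal A\subseteq\hat{\mathcal A})\to1$. There is a random vector $a=(a_j)_{j\in\mathcal N}$, with $a_j\in\mathbb R^k$, such that, uniformly over all $f\in\mathcal V$, all $b$ and all $J\subseteq\mathcal N$,*
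$$\mathrm{RSS}(f,b)=\{1+o_P(1)\}\big\{\|Y-f-(a^Tb)H\|^2+|b|^2\big\}, \tag{2}$$
$$\sum_{j\in J}|a_j|^2=\{2+o_P(1)\}\frac{|J|L}{n}+o_P(1). \tag{3}$$

The true prediction error of the same fit is $\|Y-f\|^2+|b|^2$. So a second step based on least squares behaves as if it had been given the extra regressor $H$.

Put $\omega=E(\varepsilon H)$ and $\nu=\|H-\Pi H\|^2$. For $\tau\in[0,\infty]$, define
$$t_\tau=\frac{\omega}{\nu+1/\tau},\qquad f^\tau=f^0-t_\tau\Pi H,\qquad v_\tau=\sigma^2-\omega t_\tau .$$
The Appendix shows that $\omega$, $\nu$ and $v_\infty$ are positive and that $\Pi H\ne0$. Hence $f^\tau\neq f^0$ for every $\tau>0$.

**Corollary 1.** *Assume C1, C2 and $2dL/n\to\tau\in[0,\infty]$. The least squares fit on $\hat{\mathcal A}$ satisfies $\|\hat f-f^\tau\|\to0$ and $\mathrm{RSS}\to v_\tau$ in probability.*

For $d=[n/\log n]$ and $p=n^\gamma$, we have $\tau=2(\gamma-1)$. Unpenalized refitting is therefore inconsistent for every $\gamma>1$.

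## 3. Group Penalization

Following Kazemi et al. (2017), we now take $d=[n/\log n]$. All fits have a free intercept and mean-zero spline components $g_j$, $j\in\hat{\mathcal A}$. The initial group lasso estimator $(\tilde g_j)$ minimizes
$$\tfrac12\mathrm{RSS}+\lambda_0\sum_j\|g_j\|. \tag{4}$$
The final estimator minimizes
$$\tfrac12\mathrm{RSS}+\lambda_1\sum_j\frac{\|g_j\|}{\|\tilde g_j\|}+\lambda_2\sum_j\frac{\|g_j''\|}{\|\tilde g_j''\|}. \tag{5}$$
A zero denominator forces the numerator to vanish, and the term is then omitted. The tuning criterion of Kazemi et al. is
$$\mathrm{eBIC}=\log\mathrm{RSS}+d_1\frac{\log(n/K)}{n/K}+d_2\frac{\log n}{n}+\frac{d_1K+d_2}{n}\log d, \tag{6}$$
where $d_1$ and $d_2$ count the nonlinear components and the nonzero linear ones.

They do not specify a rule for $\lambda_0$. We choose it by (6) as well, counting every nonzero component of (4) in $d_1$, and then choose $(\lambda_1,\lambda_2)$ by (6). At each stage, any positive tuning values that come within $1/n$ of the infimum are allowed. Write $(\hat f,\hat b)$ for the final estimator.

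**Theorem 2.** *Assume C1, C2 and $d=[n/\log n]$.*

*(a) If $\log p=o\{(\log n)^2/\log\log n\}$ and $v_\infty>e^{-2K}\sigma^2$, then $\|\hat f-f^0\|+|\hat b|\to0$ in probability.*

*(b) If $\log p/(\log n)^2\to\infty$, then $\|\hat f-f^\infty\|+|\hat b|\to0$ in probability.*

Part (b) includes every rate $\log p=n^\xi$ with $0<\xi\le1/2$. The condition on $v_\infty$ in part (a) stops eBIC from preferring the full screened model. It is mild: for normal errors and weak linear signals, $v_\infty/\sigma^2\approx0.011$, whereas $e^{-2K}<10^{-5}$ for the value $K=6$ used by Kazemi et al.

The order $(\log n)^2$ has a simple explanation. Roughly, a spurious group enters (4) with a coefficient of size $n^{-1/2}$ and has correlation $\sqrt{L/n}$ with the residual. It then lowers the RSS by about $\sqrt L/n$, while eBIC charges it a multiple of $(\log n)/n$.

## 4. Examples

Write $f^\tau_j$ for the $j$th component of $f^\tau$. The *slope* of a function on $[0,1]$ means the slope of its best linear $L_2$ approximation. Let
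$$\mathrm{ARE}=12\sigma^2\Big(\int p_\varepsilon^2\Big)^2,$$
which is the Pitman efficiency of the Wilcoxon test relative to the $t$-test.

**Theorem 3.** *Assume C1, and let $f_j(x)=\beta_j(x-1/2)$ for some $j\le s$.*

*(a) If all active components are linear and $p_\varepsilon$ is unimodal, then $f_j^\tau$ is nonlinear for every $\tau\in(0,\infty]$. Without these two assumptions, the same holds once the knots are sufficiently fine for the given model.*

*(b) Suppose that all active components are linear. With $s$ and $p_\varepsilon$ fixed,*
$$\frac{\text{slope of }f^\infty_j}{\beta_j}\longrightarrow\frac{1-\sqrt{\mathrm{ARE}}}{2}\qquad\text{as }\max_{l\le s}|\beta_l|\to0 .$$

**Example 1.** Take any linear model satisfying C1 with normal errors, and let $\log p=n^{1/10}$. With probability tending to one, NCRS keeps every active covariate, and the second step declares every one of them nonlinear.

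**Example 2.** Keep this dimension, fix sufficiently small slopes, and vary the error law. Table 1 gives the factor in Theorem 3(b).

*Table 1. Limiting ratio of fitted to true slope for weak signals.*

| Error law | Normal | Logistic | $t_5$ | Laplace |
|---|---|---|---|---|
| ARE | $3/\pi$ | $\pi^2/9$ | 1.241 | 1.5 |
| Ratio | 0.011 | −0.024 | −0.057 | −0.112 |

For the last three laws, all active slopes get the wrong sign with probability tending to one. The ratio is always below $0.036$, because $\mathrm{ARE}\ge108/125$ (Hodges and Lehmann, 1956). It has no lower bound, since the ARE of $0.9N(0,1)+0.1N(0,c^2)$ tends to infinity with $c$.

## Discussion

Under C1 and C2, NCRS keeps the right covariates, but the other covariates that it keeps change the regression problem. If $H$ were affine in $Y$, the formula for $f^\tau$ would only rescale the components. The curvature comes from the rank term. For weak signals, signs are reversed under the error laws for which ranks are usually recommended.

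The dimension limit concerns this procedure, and other tuning rules avoid it. The proof of Theorem 2(a) shows that a deterministic $\lambda_0$ with $\sqrt{\log p/n}\ll\lambda_0\ll1$ excludes all spurious survivors and gives consistency throughout C2. Sample splitting, as in Fan et al. (2012), removes the dependence behind (2).

Our results are asymptotic and concern exact minimizers of (4) and (5). The limiting curvature can be numerically small. Theorem 2(a) gives consistency of the fitted function and makes no claim about the labels. We have not closed the factor $\log\log n$ between the two parts of Theorem 2.

## Appendix

Constants $c,C>0$ may change from line to line and do not depend on $n$. For vectors, $|y|$ is the Euclidean norm and $\|y\|_n=|y|/\sqrt n$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product.

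We use two results of Raič (2019, Theorems 1.1 and 1.2 and Proposition 1.1), in fixed dimension.

- If $\sum_i\Xi_i$ is a sum of independent centered vectors and has identity covariance, its probability of any convex set differs from the standard normal one by at most $C\sum_iE|\Xi_i|^3$.
- A spherical shell of width $\eta$ has standard normal measure at most $C\eta$, whatever its center and radius.

By an affine change of variables, these apply whenever the covariance eigenvalues lie in $[c,C]$. We refer to them together as *normal approximation*.

**Population facts.** Let $Y=U+V$, with $U$ and $V$ independent and $U$ nonconstant, and let $(U',V')$ be an independent copy. The usual symmetrization of a Gini covariance gives
$$\mathrm{Cov}\{U,G(Y)\}=\tfrac14E\{(U-U')\,\mathrm{sign}(Y-Y')\}=\tfrac14E\big[|U-U'|;\ |V-V'|<|U-U'|\big]>0. \tag{7}$$
Taking $U=\varepsilon$ and $U=f_j(X_j)$ shows that $\rho>0$, $\omega>0$ and $\Pi H\neq0$.

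No nontrivial combination $c_1Y+c_2G(Y)$ lies in $\mathcal V$. Otherwise, conditioning on $X$ and using $p_\varepsilon>0$, the function $c_1y+c_2G(y)$ would be constant on $\mathbb R$. So $\rho<1$, and $Y$, $H$ and a basis of $\mathcal V$ are linearly independent. By orthogonality,
$$\|Y-f-tH\|^2=\|f-f^0+t\Pi H\|^2+\sigma^2-2\omega t+\nu t^2 . \tag{8}$$
Thus $0<\nu\le1$, and the minimum of (8) is $v_\infty>0$. Completing the square and using $\|\Pi H\|\le1$ gives, for $\tau\in(0,\infty]$,
$$\|Y-f-tH\|^2+t^2/\tau\ \ge\ v_\tau+\tfrac\nu2\|f-f^\tau\|^2, \tag{9}$$
with equality at $(f^\tau,t_\tau)$.

**The screening statistic.** Center the vectors $(Y_i)$ and $(\hat G_n(Y_i))$ and scale them to have $\|\cdot\|_n=1$. Call the results $\tilde Y$ and $\tilde G$, and set
$$h=\frac{\tilde Y+\tilde G}{\|\tilde Y+\tilde G\|_n},\qquad g=\frac{\tilde Y-\tilde G}{\|\tilde Y+\tilde G\|_n}.$$
These vectors are centered and orthogonal. Realize the responses and active covariates as one infinite sequence. By the strong law and the Glivenko–Cantelli theorem, almost surely
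$$\|h-(H_i)\|_n\to0,\qquad \|g\|_n^2\to\kappa=\frac{1-\rho}{1+\rho}\in(0,1),\qquad \frac1n\sum_i(Y_i^4+h_i^4+g_i^4)=O(1),$$
and the sample Gram matrix of $Y$, $h$ and a basis of $\mathcal V$ converges to its nonsingular population version. **We condition on such a sequence from now on.**

For one covariate, let $Z$ be the $n\times k$ matrix with rows $\phi(X_i)^T$, and let $\hat\Sigma$ be their sample covariance matrix, with divisor $n$. Put
$$S=Z^Th/\sqrt n,\qquad S'=Z^Tg/\sqrt n,\qquad T=S^T\hat\Sigma^+S-S'^T\hat\Sigma^+S',$$
where $+$ denotes the pseudoinverse. If $P$ is the projection onto the centered columns of $Z$, then $T=(h+g)^TP(h-g)$. This is a positive multiple of $\tilde Y^TP\tilde G$, so NCRS ranks the covariates by $|T|$.

Let $Q$ be the law of an inactive covariate. For $r^2\in[L,4L]$, condition C2 gives $c\log n\le r^2\le C\sqrt n$. With a large constant $C_0$, define
$$\Delta=r(|S|-r),\qquad\delta_n=C_0\sqrt{\log n/n},\qquad\Gamma=1+r^2\delta_n .$$
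Then $\Gamma=O(\sqrt{\log n})$, $\Gamma=o(r)$ and $d\Gamma=o(n)$. Let $Q^*$ be any law whose $Q$-density is proportional to a function between $1\{|T|>r^2\}$ and $1\{|T|\ge r^2\}$. Write $E^*$ for its expectation.

**Lemma 1.** *The following hold uniformly in $r^2\in[L,4L]$ and in $Q^*$, for an event $\mathcal G$ with $Q^*(\mathcal G^c)\le n^{-2}$.*

*(a) Both $Q(|T|>r^2)$ and $Q(|T|\ge r^2)$ equal $\exp[-\{1+o(1)\}r^2/2]$.*

*(b) $E^*[\Delta^2;\mathcal G]\le C\Gamma^2$.*

*(c) $E^*[e^{\langle B,Z\rangle};\mathcal G]\le\exp(C\Gamma+C\|B\|_F^2)$ for every $n\times k$ matrix $B$ with $h^TB=0$.*

*(d) Let $\xi\perp h$ satisfy $n^{-1}\sum_i\xi_i^4\le C$. Uniformly over $y$ with $\|y\|_n\le C$ and $y^T\xi/n\ge c$, and over intervals $I$ of length $\eta$,*
$$Q^*(|Z^Ty|/\sqrt n\in I)\le e^{C\Gamma}\eta+o(1).$$

**Proof.** We combine exponential tilting with normal approximation, as in Bahadur and Rao (1960), and average the tilt over a sphere.

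*Step 1: tilting.* For $|x|=r$, define $dQ_x=e^{x^TS-\Lambda(x)}dQ$. Under $Q_x$ the rows are independent, and row $i$ is tilted by $\theta_i=h_ix/\sqrt n$. We have $\sum\theta_i=0$, $\sum|\theta_i|^2=r^2$ and $\sum|\theta_i|^4=O(1)$.

Since $\phi$ is bounded, a tilt by $\theta$ changes the mean of a bounded function $\chi$ by $\mathrm{Cov}(\chi,\phi)\theta+O(|\theta|^2)$. It follows that
$$\Lambda(x)=r^2/2+O(r^3/\sqrt n),\qquad\|E_xZ-hx^T/\sqrt n\|_F=O(1). \tag{10}$$
Under $Q_x$, the pair $(S,S')$ has mean $(x,0)+O(1)$ and covariance $\mathrm{diag}(I_k,\kappa I_k)+o(1)$. Normal approximation applies to it with error $O(n^{-1/2})=o(1/r)$.

Put $\delta=\|\hat\Sigma-I_k\|$ and $\mathcal B=\{\delta>\delta_n\}$. Tilting shifts the expected sample means of $\phi$ and $\phi\phi^T$ by $O(r^2/n)=O(n^{-1/2})$. Hoeffding's inequality therefore gives $Q_x(\sqrt n\delta>z)\le Ce^{-cz^2}$. As $r^2\le C\sqrt n$, for large $C_0$ we get
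$$E_x[e^{r^2\delta};\mathcal B]\le n^{-3}. \tag{11}$$

Let $M(z)$ be the average of $e^{zu_1}$ over unit vectors $u\in\mathbb R^k$. On $[0,\infty)$, the derivative of $\log M$ increases from 0 to 1. The average of $e^{x^TS}$ over $|x|=r$ is $M(r|S|)$. Hence, for $F\ge0$,
$$E_QF=N\int E_x(F\Omega)\,\pi(dx),\qquad\Omega=\frac{M(r^2)}{M(r^2+\Delta)} . \tag{12}$$
Here $\pi$ is the probability law on the sphere with density proportional to $e^{\Lambda}$, and $N$ is the spherical average of $e^\Lambda/M(r^2)$. By (10), $\log N=-\{1+o(1)\}r^2/2$. Also $e^{-\Delta}\le\Omega\le e^{-\Delta/2}$ when $\Delta\ge0$, and $\Omega\le e^{|\Delta|}$ when $\Delta<0$.

*Step 2: lower bound.* Consider the event
$$\{4\Gamma\le\Delta\le4\Gamma+1,\ |S-x|\le1,\ |S'|\le1\}.$$
It is a difference of two convex sets and has volume at least $c/r$. The approximating normal density is bounded below on it, so its $Q_x$-probability is at least $c/r$. On this event and outside $\mathcal B$,
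$$T\ge(r^2+8\Gamma)(1-\delta_n)-2>r^2 .$$
By (11) and (12),
$$Q(T>r^2)\ge cNe^{-5\Gamma}/r. \tag{13}$$

*Step 3: upper bounds.* Let $\mathcal U=\{S^T\hat\Sigma^+S\ge r^2\}$, and define $\mathcal U'$ in the same way from $S'$. Then $\{|T|\ge r^2\}\subseteq\mathcal U\cup\mathcal U'$.

On $\mathcal U$ we have $|S|\ge r(1-\delta)$, that is, $\Delta\ge-r^2\delta$. So (11) and (12) give $Q(\mathcal U\cap\mathcal B)\le Nn^{-3}$. By (13), the event $\mathcal G=(\mathcal U\cap\mathcal B)^c$ has the required probability.

On $\mathcal U\setminus\mathcal B$ we have $\Delta\ge-\Gamma$ and $\Omega\le e^{\Gamma-(\Delta+\Gamma)/2}$. The shells $\mathcal D_l=\{l\le\Delta+\Gamma<l+1\}$ have width $1/r$, so $Q_x(\mathcal D_l)\le C/r$. Summing over $l\ge0$ gives
$$Q(\mathcal U)\le CNe^\Gamma/r=\exp[-\{1+o(1)\}r^2/2].$$
Together with (13), the same bound on $\Omega$ gives, for $F\ge0$,
$$E^*[F;\mathcal U\setminus\mathcal B]\le Cre^{6\Gamma}\sup_x\sum_{l\ge0}e^{-l/2}E_x[F;\mathcal D_l]. \tag{14}$$

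Now repeat the bound for $Q(\mathcal U)$ with $g/\|g\|_n$ and $r/\|g\|_n$ in place of $h$ and $r$. This yields $Q(\mathcal U')\le\exp[-\{1+o(1)\}r^2/(2\kappa)]$, and (a) follows. Fix $q$ with $1-1/q>\kappa$. Hölder's inequality and (13) give
$$E^*[F;\mathcal U']\le e^{-cr^2}(E_QF^q)^{1/q}. \tag{15}$$
By Hoeffding's lemma, (15) bounds the contribution of $\mathcal U'$ to (b), (c) and (d) as required. It remains to treat $\mathcal U\setminus\mathcal B$.

*Step 4: parts (b) and (c).* By (14), $Q^*(\Delta+\Gamma\ge z,\ \mathcal U\setminus\mathcal B)\le\min(1,Ce^{6\Gamma-z/2})$. Integrating this bound proves (b).

For (c), Hoeffding's lemma, (10) and $h^TB=0$ give $E_xe^{\langle B,Z\rangle}\le Ce^{C\|B\|_F^2}$. By (14), it suffices to show that
$$E_x[e^{\langle B,Z\rangle};\mathcal D_l]\le Cr^{-1}e^{C\|B\|_F^2}.$$
If $\|B\|_F^2\ge\log n$, this holds because $r\le e^{\|B\|_F^2}$. Otherwise, tilt $Q_x$ further by $e^{\langle B,Z\rangle}$. The rows stay independent. With $B_i$ the $i$th row of $B$, the covariance of $S$ differs from $I_k$ by at most
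$$\frac Cn\sum_ih_i^2(|\theta_i|+|B_i|)\le\frac{C(r+\|B\|_F)}{\sqrt n}=o(1).$$
So $\mathcal D_l$ still has probability at most $C/r$ under the new law, which proves (c).

*Step 5: part (d).* Let $h^\circ$ and $y^\circ$ be obtained from $h$ and $y$ by setting to zero the coordinates where $|y_i|>R$. There are at most $Cn/R^2$ such coordinates. By the fourth moment bounds, the parts of $h$ and $\xi$ on them have $\|\cdot\|_n\le CR^{-1/2}$. Thus, for large $R$,
$$\|h^\circ\|_n\ge\tfrac12,\qquad|\xi^Th^\circ|/n\le CR^{-1/2},\qquad\xi^Ty^\circ/n\ge c/2 .$$
The norm $\|c_1h^\circ+c_2y^\circ\|_n$ is then at least $|c_1|/2-C|c_2|$, and also at least $c|c_2|-CR^{-1/2}|c_1|$. For a large constant $R$, the normalized Gram matrix of $(h^\circ,y^\circ)$ therefore has eigenvalues in $[c,C]$.

Under $Q_x$, condition on the rows with $|y_i|>R$. Normal approximation then applies to $(S,Z^Ty/\sqrt n)$ with error $O(n^{-1/2})$. A product of two shells is a signed combination of four convex sets. The approximating density is at most a constant times a product of two isotropic normal densities. Hence
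$$Q_x(\mathcal D_l,\ |Z^Ty|/\sqrt n\in I)\le C(\eta/r+n^{-1/2}).$$
Since $re^{6\Gamma}/\sqrt n\to0$, part (d) follows from (14). ∎

**Proof of Theorem 1.** For any fixed $y$ with $\|y\|_n=O(1)$, Hoeffding's inequality and a union bound give
$$\max_{j>s}\|Z_j^TZ_j/n-I_k\|+\max_{j>s}|Z_j^Ty|/n=O_P(\sqrt{\log p/n}). \tag{16}$$
Hence $\max_{j>s}\hat r_j=o_P(1)$. For $j\le s$, $\hat r_j$ tends to $[\mathrm{Cov}\{f_j(X_j),G(Y)\}]^2$, which is positive by (7). This proves sure screening, and we may take $\mathcal N$ to be the $d-s$ highest ranked inactive covariates.

Let $r^2$ be the value of $|T|$ for the next inactive covariate in the ranking. By Lemma 1(a), the expected number of inactive covariates with $|T|>2(1\pm\epsilon)L$ is $d\exp\{\mp\epsilon L+o(L)\}$. These counts are binomial, so $r^2=\{2+o_P(1)\}L$.

Condition on $\mathcal N$, on $r$, and on the uniform tie-breaking variable of that next covariate. The matrices $Z_j$, $j\in\mathcal N$, are then independent, with a common law $Q^*$ as in Lemma 1. With probability tending to one, all of them lie in $\mathcal G$.

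Decompose $Z_j=ha_j^T+\sqrt n\,W_j$, where $a_j=Z_j^Th/n$. By Lemma 1(b),
$$\sum_{j\in\mathcal N}\big(|a_j|-r/\sqrt n\big)^2=O_P\{d\Gamma^2/(nr^2)\}. \tag{17}$$
The Cauchy–Schwarz inequality gives $\sum_j\big||a_j|^2-r^2/n\big|=O_P(d\Gamma/n)=o_P(1)$. This proves (3).

Write $W_J=(W_j)_{j\in J}$ and $W=W_{\mathcal N}$. Fix a unit vector $y$ and a vector $z=(z_j)$ with $|z|\le1$. Apply Lemma 1(c) to multiples of $B_j=(I_n-hh^T/n)yz_j^T$. Independence and Chernoff's bound give
$$P\big(|y^TW_Jz_J|>\epsilon,\ Z_j\in\mathcal G\text{ for all }j\in J\big)\le2\exp(C|J|\Gamma-cn\epsilon^2). \tag{18}$$
Let $P_0$ be the projection onto the span of $h$, the response vector and the sample vectors of $\mathcal V$. This space has bounded dimension. Take a union bound over $J$ and over $1/4$-nets of the two unit spheres. With probability tending to one,
$$\|P_0W_J\|^2\le C|J|\{\Gamma+\log(ed/|J|)\}/n\quad\text{for all nonempty }J. \tag{19}$$

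To control $W^TW$, we use standard decoupling (see Vershynin, 2018). Let $D_W$ be $W^TW$ with its diagonal blocks set to zero. Then $z^TD_Wz$ is four times the average, over all $J\subseteq\mathcal N$, of $(W_{J^c}z_{J^c})^TW_Jz_J$. Apply (18) conditionally on $W_{J^c}$, with $\epsilon=C\sqrt{d\Gamma/n}$. A union bound over at most $2^d$ subsets and a $1/4$-net of size $9^{kd}$ gives $\|D_W\|\le8\epsilon\|W\|$ with probability tending to one.

The diagonal blocks $Z_j^TZ_j/n-a_ja_j^T$ are controlled by (16). So $\|W\|^2\le1+o_P(1)+8\epsilon\|W\|$, and therefore
$$\|W^TW-I\|=O_P\big\{\sqrt{(d\Gamma+\log p)/n}\big\}=o_P(1). \tag{20}$$

The residual vector of a fit $(f,b)$ is
$$y=y_0-\sqrt n\,Wb,\qquad y_0=\big(Y_i-f(X_i)-(a^Tb)h_i\big)_{i\le n}, \tag{21}$$
and $P_0y_0=y_0$. By (19) and (20), $\mathrm{RSS}=\{1+o_P(1)\}(\|y_0\|_n^2+|b|^2)$ uniformly. Convergence of the nonsingular Gram matrix now gives (2). ∎

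**Proof of Corollary 1.** Put $\hat\tau=|a|^2$, which tends to $\tau$ in probability by (3). Subject to $a^Tb=t$, the smallest value of $|b|^2$ is $t^2/\hat\tau$. The claim follows from (2), (9) and the continuity of $f^\tau$ and $v_\tau$ on $[0,\infty]$. ∎

**Proof of Theorem 2.** Inequalities below hold with probability tending to one, uniformly over the fits concerned. We start with three observations.

First, the complexity term in (6) equals $\{2+o(1)\}(Kd_1+d_2)(\log n)/n$.

Second, every group lasso fit has RSS at most the sample variance of $Y$. By (2), it satisfies $\|y_0\|_n+|b|\le C$. Formula (2) also shows that the design has full column rank, so the fit is unique.

Third, comparing with the initial fit in (5) shows that the final RSS exceeds the initial RSS by at most $2(\lambda_1+\lambda_2)d$. The final complexity term is no larger than the initial one. Letting $\lambda_1,\lambda_2\to0$ gives
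$$\mathrm{eBIC}(\text{final})\le\mathrm{eBIC}(\text{initial})+1/n. \tag{22}$$

*Part (a).* Here $\Gamma=O(1)$. Let $\hat\varepsilon$ be the residual vector of the least squares fit on $\mathcal V$, and let $R_0=\|\hat\varepsilon\|_n^2$, which tends to $\sigma^2$.

Take a deterministic $\lambda_0$ with $\sqrt{\log p/n}\ll\lambda_0\ll1$, and solve (4) on the active covariates alone. By (16), this solution satisfies the optimality conditions of the full problem. Its RSS is at most $R_0+O(\lambda_0)$. The choice $\lambda_0=n^{-1/4}$ shows that
$$\mathrm{eBIC}(\text{initial})\le\log R_0+O(n^{-1/4}). \tag{23}$$

Now let $(f,b)$ solve (4) for any $\lambda_0$. Put $J=\{j:b_j\ne0\}$, $m=|J|$ and $m_0=n/(\log n)^2$. We show that a solution with $m\ge m_0$ violates (23).

Choose $\epsilon>0$ with $\log v_\infty+2K(1-\epsilon)>\log\sigma^2$. If $m>(1-\epsilon)d$, then (2) and (9) give $\mathrm{eBIC}\ge\log v_\infty+2K(1-\epsilon)+o_P(1)$, which violates (23).

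Suppose next that $m_0\le m\le(1-\epsilon)d$. In the notation of (21), put $\zeta=h^Ty_0/n$, so that $|\zeta|\le C$. Then
$$Z_j^Ty/n=\zeta a_j-b_j+u_j,\qquad u=W^Ty_0/\sqrt n-(W^TW-I)b .$$
By (19) and (20), $|u|^2=O_P(d/n)$. For $j\notin J$, optimality gives $|\zeta||a_j|\le\lambda_0+|u_j|$. The sum in (17) is $O_P(m_0/n)$. Averaging over the at least $\epsilon d-s$ indices outside $J$, we obtain
$$|\zeta|r/\sqrt n\le\lambda_0+O_P(n^{-1/2}). \tag{24}$$
For $j\in J$, optimality gives $b_j^TZ_j^Ty/n=\lambda_0|b_j|$. Summing over $J$ and using (17), (19) and (24),
$$|Wb|^2\le\sum_{j\in J}(|\zeta||a_j|-\lambda_0)|b_j|+C\|P_0W_J\|\,|b|\le O_P\big(\sqrt{m\log\log n/n}\big)\,|b| .$$
By (20), it follows that $\sum_j|b_j|\le\sqrt m\,|b|=O_P(m\sqrt{\log\log n/n})$.

The vector $\hat\varepsilon$ is orthogonal to the sample vectors of $\mathcal V$. Hence, by (16),
$$\mathrm{RSS}\ge R_0-\frac2n\sum_j|Z_j^T\hat\varepsilon|\,|b_j|\ge R_0-O_P\Big(\frac mn\sqrt{\log p\,\log\log n}\Big)=R_0-o_P\Big(\frac{m\log n}n\Big).$$
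Thus $\mathrm{eBIC}\ge\log R_0+m(\log n)/n\ge\log R_0+1/\log n$, which again violates (23).

So the selected initial fit has fewer than $m_0$ spurious groups, and the same holds for the final fit. By (22) and (23), the final RSS is at most $\sigma^2+o_P(1)$, which gives $|\hat b|=O_P(1)$. Since $m_0L/n\to0$, (3) gives $a^T\hat b=o_P(1)$. Then (2) and (8) imply $\|\hat f-f^0\|^2+|\hat b|^2=o_P(1)$.

*Part (b).* Fix $\epsilon>0$, and let $(f,b)$ solve (4) with $\lambda_0=\epsilon\sqrt{L/n}$. We show that this fit has nearly minimal RSS and only $o_P(d)$ nonzero groups.

Compare it with $(f^\infty,b^*)$, where $b^*=t_\infty a/|a|^2$. By (3), $|a|^2=\{2+o_P(1)\}dL/n$, which tends to infinity. Hence $|b^*|=o_P(1)$ and $\sum_j|b^*_j|\le\sqrt d\,|b^*|\le C\sqrt{n/L}$. By (2),
$$\mathrm{RSS}(f,b)\le v_\infty+C\epsilon+o_P(1). \tag{25}$$

Put $\eta=\{(\log n)^2/L\}^{1/4}$, which tends to zero. Comparison with the constant fit gives $\sum_j|b_j|\le C/\lambda_0$. So at most $C\eta d/\epsilon=o(d)$ groups have $|b_j|>\eta/\sqrt n$.

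To count the other nonzero groups, let $y^{(j)}$ be the residual vector of (4) when covariate $j\in\mathcal N$ is omitted. The residual of a convex penalized least squares problem is a 1-Lipschitz function of the response. The full residual $y$ is the residual of the reduced problem after $Z_jb_j$ is subtracted from the response. Therefore $|y-y^{(j)}|\le|Z_jb_j|$. If $b_j\neq0$, then $|Z_j^Ty|=n\lambda_0$. As $\|Z_j\|^2\le Cn$, the condition $0<|b_j|\le\eta/\sqrt n$ implies
$$\Big|\,|Z_j^Ty^{(j)}|/\sqrt n-\sqrt n\lambda_0\Big|\le C\eta . \tag{26}$$

Let $\xi$ be the residual vector of the regression of the response on $\mathcal V$ and $h$. It is orthogonal to $h$, has bounded fourth sample moment, and satisfies $\|\xi\|_n^2\to v_\infty$. By (19), (21) and the second observation, simultaneously for all $j$,
$$\|y^{(j)}\|_n\le C,\qquad\xi^Ty^{(j)}/n\ge v_\infty/2. \tag{27}$$
Under the conditioning used for Theorem 1, $y^{(j)}$ is independent of $Z_j$. By Lemma 1(d), the probability that (26) and (27) both hold for a given $j$ is at most $Ce^{C\Gamma}\eta+o(1)$.

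This bound tends to zero. If $L\le n^{1/3}$, then $\Gamma=O(1)$. Otherwise $\eta\le n^{-1/12}\sqrt{\log n}$, while $e^{C\Gamma}=n^{o(1)}$. By Markov's inequality, the fit has $o_P(d)$ nonzero groups, so its complexity term is $o_P(1)$.

Since $\epsilon$ is arbitrary, (22) and (25) show that the final RSS is at most $v_\infty+o_P(1)$. By (2) and (9) with $\tau=\infty$, we conclude that $\frac\nu2\|\hat f-f^\infty\|^2+|\hat b|^2=o_P(1)$. ∎

**Proof of Theorem 3.** Reflecting $X_j$ and its knots if necessary, assume $\beta_j>0$. Write $Y=\beta_jX_j+V$ and $D=(V'-V)/\beta_j$, where primes denote independent copies. The density $p_D$ is the autocorrelation of a bounded density, so it is even and continuous. Also $p_D(0)>p_D(1)$, because equality in the Cauchy–Schwarz inequality would make a probability density periodic.

Put $\psi(x)=E\{G(Y)|X_j=x\}=P(X_j'+D\le x)$. Then
$$\psi'(x)=P(x-1\le D\le x),\qquad\psi''(x)=p_D(x)-p_D(1-x). \tag{28}$$
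Let $\bar\psi$ be the projection of $\psi-1/2$ onto $\mathcal S$. Since the covariates are independent,
$$f_j^\tau=f_j-\frac{t_\tau}{\sqrt{2+2\rho}}\Big(\frac{f_j}{\sigma_Y}+\sqrt{12}\,\bar\psi\Big). \tag{29}$$

*Part (a).* It suffices to show that $\bar\psi$ is nonlinear. Since $\psi''(0)>0$, the function $\psi$ is nonlinear. As the mesh tends to zero, $\bar\psi\to\psi-1/2$ in $L_2$. This proves the second assertion.

For the first, we use two classical facts (Dharmadhikari and Joag-Dev, 1988, Chapter 1). The difference of two independent copies of a unimodal variable is unimodal, and convolutions of symmetric unimodal laws are unimodal. So $p_D$ is nonincreasing on $[0,\infty)$.

Let $w(x)=x^2(1-x)^2(x-1/2)$. Both $w$ and $w'$ vanish at 0 and 1. Thus the cubic $w''$ belongs to $\mathcal S$ and is orthogonal to linear functions, and
$$\int_0^1\bar\psi\,w''=\int_0^1\psi''w=\int_0^1\{p_D(x)-p_D(1-x)\}\,x^2(1-x)^2(x-\tfrac12)\,dx .$$
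The last integrand is nonpositive, and it is negative for small $x>0$. Hence $\bar\psi$ is nonlinear.

*Part (b).* The density of $\varepsilon'-\varepsilon$ is continuous and equals $\int p_\varepsilon^2$ at zero. As $\max_l|\beta_l|\to0$, (28) therefore gives $\psi'(x)=\beta_j\{\int p_\varepsilon^2+o(1)\}$ uniformly on $[0,1]$. The functions $\bar\psi$ and $\psi$ have the same slope, which is thus $\beta_j\{\int p_\varepsilon^2+o(1)\}$.

It also follows that $\|\Pi H\|\to0$ and $\nu\to1$. Moreover $\sigma_Y\to\sigma$, and
$$\omega=\mathrm{Cov}(Y,H)+o(1)=\tfrac12\sigma\sqrt{2+2\rho}+o(1).$$
Hence $t_\infty/\sqrt{2+2\rho}\to\sigma/2$. By (29), the slope of $f_j^\infty$ divided by $\beta_j$ tends to
$$1-\frac\sigma2\Big(\frac1\sigma+\sqrt{12}\int p_\varepsilon^2\Big)=\frac{1-\sqrt{\mathrm{ARE}}}2.\qquad∎$$
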